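# Input Design under Output Amplitude Constraints: A Square-Root Law for the Convex Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the semidefinite relaxation of time-domain input design can overestimate the available information when both inputs and outputs are limited in amplitude. The general theory gives a guarantee that vanishes as the experiment grows longer. We show that, for a fixed stable system, the relevant quantity is the number $r$ of constrained signals. The worst-case ratio of the true optimum to the relaxed optimum in long experiments is $(1+o(1))/(4\sqrt r)$ as $r\to\infty$, and it is at least $1/4$ for one input and one output. The guarantee covers the whole information matrix, for any number of parameters, and is achieved by a succession of sparse multisines. If the system may depend on the experiment length $n$, the ratio can fall to order $1/\ln n$, even with one input, one output and constant limits.

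## I. Introduction

An identification experiment must usually respect limits on the response of the plant as well as on its actuators. These limits apply to peak values, whereas information is determined by power. A waveform with a low peak at the input may have a high peak after filtering, and it becomes harder to control all the peaks as more signals are monitored.

Numerical methods for this problem include crest-factor minimization [4], a Pólya-type iteration [5] and alternating optimization [6]. Manchester [1] proposed a semidefinite relaxation, which also bounds the information that any admissible input can provide. The approach was later applied to model discrimination [7] and to magnetic resonance experiments [8], with exactness results in special cases.

### A. Accuracy of Semidefinite Relaxations

With one parameter and limits on the inputs only, Nesterov's theorem [2] shows that the true optimum is at least $2/\pi$ times the relaxed one. With output limits, the best guarantee known to us is that of Nemirovski, Roos and Terlaky [3]. For one parameter and $r$ signals constrained at $n$ samples, it is $1/(2\ln(2rn))$. On this basis a uniform bound was judged unlikely in [1, Section IV-B], although the method was reported to work well.

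That estimate treats all $rn$ constraints alike, but they are time shifts of only $r$ constraints. We therefore ask: *what does it cost to constrain another signal, as opposed to another sample?* We have not found this question in the literature. For a fixed system, the loss stays bounded as samples are added. Its worst-case limit grows as the square root of the number of signals, rather than as its logarithm.

Several ingredients are borrowed. Representing a design by finitely many sinusoids is classical [9], and Müller, Rojas and Goodwin [10] concatenate sinusoids to realize a spectrum with a bounded input. Playing one sinusoid at a time gives only $1/(2r)$ here. To reach the sharp constant we select groups of sinusoids by sampling and alteration, a technique from packing problems [11]. The proof of Lemma 3 adapts the construction of covering codes by adding random generators [12].

### B. Outline

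Section II states the problem. Section III proves the square-root law, and Section IV treats systems that depend on the experiment length. Section V gives an example with a single output, and Section VI concludes.

### C. Notation

$S_N^+$ is the set of positive-semidefinite $N\times N$ matrices, $q$ is the forward shift, and $\mathrm i=\sqrt{-1}$. A prime denotes transpose and a star conjugate transpose. The letters $C$ and $\kappa$ denote positive absolute constants, which may change from line to line. Signals vanish for $t\le0$.

## II. Experiment Design with Output Limits

Consider a model $y=\mathcal G_\theta u+\mathcal He$ with $m$ inputs, $p$ outputs, parameters $\theta\in\mathbb R^N$ and unit white Gaussian noise $e$. At the nominal parameter, put $\mathcal G=\mathcal G_\theta$ and $\mathcal F_\mu=\mathcal H^{-1}\partial\mathcal G_\theta/\partial\theta_\mu$. We assume that these systems are real, rational, causal and stable. As in [1], an experiment of length $n$ has reduced information matrix
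$$
\bar I(u)_{\mu\nu}=\sum_{t=1}^n(\mathcal F_\mu u)(t)'(\mathcal F_\nu u)(t).
$$

### A. Criteria

A *criterion* is a continuous function $J:S_N^+\to[0,\infty)$ that is homogeneous of degree one. The D-, E- and A-criteria are included in the forms $(\det\bar I)^{1/N}$, $\lambda_{\min}(\bar I)$ and $1/\operatorname{Tr}(\bar I^{-1})$, the last being zero on singular matrices.

### B. Constraints and Their Relaxation

Each input and each noise-free output has a constant, positive, symmetric amplitude limit. Dividing each signal by its limit gives $r=m+p$ scalar-output filters $\mathcal K_i$, the first $m$ of which are the scaled inputs. The constraints read
$$
|(\mathcal K_iu)(t)|\le1,\qquad i\le r,\quad t\le n. \tag{1}
$$
Let $v^\star(n)$ be the maximum of $J(\bar I(u))$ subject to (1).

The relaxation of [1] replaces $uu'$ by an arbitrary positive-semidefinite matrix $U$. Its additional mean variable can be set to zero when the limits are symmetric. Writing $U=\mathbb E\,xx'$ for a random input $x$, the relaxed value is
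$$
v_R(n)=\max\bigl\{J(\mathbb E\,\bar I(x)):\ \mathbb E\,(\mathcal K_ix)(t)^2\le1,\ i\le r,\ t\le n\bigr\}. \tag{2}
$$
We have $v^\star(n)\le v_R(n)=O(n)$.

## III. Long Experiments

Let $\rho_r$ be the largest constant such that every problem with $r$ constrained signals satisfies
$$
v^\star(n)\ge\rho_r\,v_R(n)-o(n).
$$
The model, limits and criterion are held fixed as $n\to\infty$.

**Theorem 1.** *For every $r\ge2$,*
$$
\max\Bigl\{\frac1{2r},\ \frac1{30\sqrt r}\Bigr\}\le\rho_r\le\frac{1+\sqrt{r-1}}{4(r-1)}.
$$
*Moreover,*
$$
\lim_{r\to\infty}\sqrt r\,\rho_r=\frac14 .
$$

Thus, in the worst case, the limits must be widened by a factor asymptotic to $2r^{1/4}$ before an actual input matches the relaxation.

For a sum of sinusoids, the relaxation bounds the Euclidean norm of the amplitudes in each signal. The peak can be as large as their sum. The following lemma converts the first kind of bound into the second.

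**Lemma 1.** *There are numbers $\tau_r\ge\max\{1/r,\ 1/(15\sqrt r)\}$, satisfying $\liminf\sqrt r\,\tau_r\ge1/2$, with the following property. Let $A$ be a nonnegative $r\times k$ matrix with no zero column, whose rows have Euclidean norm at most one. Then there is a random vector $a$, taking finitely many values in*
$$
P=\Bigl\{a\in\mathbb R_+^k:\ \sum_jA_{ij}a_j\le1\text{ for all }i\Bigr\},
$$
*such that $\mathbb E\,a_j^2=\tau_r$ for every $j$.*

*Proof.* Let $Z$ be the set of vectors $(\mathbb E\,a_j^2)_j$ obtainable from finitely valued random points of $P$. It is convex. Decreasing coordinates towards zero preserves both $P$ and $Z$, so lower bounds on $\mathbb E\,a_j^2$ suffice.

*Reduction to $k\le r$.* The all-ones vector lies in the polytope $\{z\ge0:\sum_jA_{ij}^2z_j\le1\text{ for all }i\}$. Each vertex $z$ has at most $r$ nonzero coordinates. The case $k\le r$, applied to the nonzero columns of $(A_{ij}\sqrt{z_j})$, gives $\tau_rz\in Z$. Taking convex combinations then proves the general case. From now on $k\le r$.

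*Bounds for all $r$.* Each coordinate vector belongs to $P$. Choosing one uniformly gives $\mathbb E\,a_j^2\ge1/r$, which is at least $1/(15\sqrt r)$ for $r\le225$.

For $r>225$, let $\eta_j\in\{0,1\}$ be independent with mean $r^{-1/2}$. Put
$$
X_i=\sum_jA_{ij}\eta_j,\qquad X=\max\{1,X_1,\dots,X_r\},\qquad \lambda=\tfrac12\ln r .
$$
We have $\sum_jA_{ij}\le\sqrt r$, and $e^{\lambda z}-1\le\lambda z+e^\lambda z^2$ on $[0,1]$. Hence $\mathbb E\,e^{\lambda X_i}\le e^{\lambda+1}$, and a union bound gives $\Pr(X>3+s)\le e^{1-\lambda s}$ for $s\ge0$. Integrating,
$$
\mathbb E\,X^2\le(3+2/\lambda)^2+\lambda^{-2}<15 .
$$
Now reweight the law of $\eta$ by $X^2/\mathbb E X^2$ and take $a=\eta/X\in P$. Under the new law, $a_j$ has second moment $r^{-1/2}/\mathbb E X^2\ge1/(15\sqrt r)$.

*The asymptotic bound.* Let $r$ be large, and put $\delta=(\ln r)^{-2}$ and $\epsilon=2/\ln r$. Call an entry of $A$ *large* if it exceeds $\delta$, and *small* otherwise. A row has at most $\delta^{-2}$ large entries, and their sum is at most $1/\delta$.

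Two columns *conflict* if they have large entries in a common row. A column is *crowded* if it conflicts with more than $r^{1/4}$ others. There are at most $r\delta^{-4}$ ordered conflicting pairs, so at most $r^{3/4}\delta^{-4}$ columns are crowded.

Suppose that the columns of some set are sampled independently with probability $\gamma\le r^{-2/5}$. Let $Y_i$ be the sum of the sampled small entries of row $i$. Since $e^z-1-z\le z^2$ on $[0,1]$,
$$
\mathbb E\,e^{(Y_i-\mathbb EY_i)/\delta}\le e^{\gamma/\delta^2}\le2 .
$$
As $e^{-\epsilon/\delta}=r^{-2}$, with probability at least $1-2/r$ we have
$$
Y_i\le\mathbb EY_i+\epsilon\quad\text{for all }i. \tag{3}
$$
We use two sampling schemes, each of which returns $a=0$ if (3) fails.

The first samples the uncrowded columns with $\gamma=r^{-1/2}$. It then discards every sampled column that conflicts with another sampled column. At most one large entry survives in row $i$. Call its value $\alpha$, with $\alpha=0$ if there is none. The small entries of that row have Euclidean norm at most $\sqrt{1-\alpha^2}$, so $\mathbb EY_i\le\sqrt{1-\alpha^2}$. Under (3), the surviving entries sum to at most
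$$
\alpha+\sqrt{1-\alpha^2}+\epsilon\le\sqrt2+\epsilon .
$$
Set $a_j=1/(\sqrt2+\epsilon)$ on the surviving columns and zero elsewhere. Then $a\in P$, and each uncrowded column has
$$
\mathbb E\,a_j^2\ge\frac{r^{-1/2}(1-r^{-1/4})-2/r}{(\sqrt2+\epsilon)^2}=\frac{1-o(1)}{2\sqrt r}.
$$

The second scheme samples the crowded columns with $\gamma=r^{-2/5}$. Here $\mathbb EY_i\le r^{-2/5}r^{3/8}\delta^{-2}=o(1)$. Under (3), the sampled entries of each row therefore sum to at most $2/\delta$. Setting $a_j=\delta/2$ on the sample gives $a\in P$, and each crowded column has $\mathbb E\,a_j^2\ge\delta^2(r^{-2/5}-2/r)/4$.

Use the second scheme with probability $1/\ln r$, and the first otherwise. Every column then has $\mathbb E\,a_j^2\ge(1-o(1))/(2\sqrt r)$, uniformly in $A$. ∎

### A. Constructing a Feasible Input

A single deterministic input can reproduce any limiting relaxed information matrix, up to a scalar factor.

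**Theorem 2.** *Suppose that $x_n$ is feasible for (2) and that $\mathbb E\,\bar I(x_n)/n\to M$ along a sequence of lengths $n\to\infty$. Then there are inputs $u_n$ satisfying (1) such that*
$$
\bar I(u_n)/n\to\tfrac12\tau_rM .
$$

For $\omega\in[0,\pi]$ and $\xi\in\mathbb C^m$, define
$$
M(\omega,\xi)_{\mu\nu}=\operatorname{Re}\bigl[(\mathcal F_\mu(e^{\mathrm i\omega})\xi)^*\mathcal F_\nu(e^{\mathrm i\omega})\xi\bigr].
$$

**Lemma 2.** *Under the hypothesis of Theorem 2, for each $\epsilon>0$ there are finitely many distinct frequencies $\omega_j\in(0,\pi)$ and nonzero vectors $\xi_j\in\mathbb C^m$ such that*
$$
\sum_j|\mathcal K_i(e^{\mathrm i\omega_j})\xi_j|^2\le1\ \text{ for all }i,\qquad
\Bigl\|\sum_jM(\omega_j,\xi_j)-M\Bigr\|\le\epsilon .
$$

*Proof.* Let $\Gamma(\omega,\xi)$ consist of the $r$ numbers $|\mathcal K_i(e^{\mathrm i\omega})\xi|^2$ followed by the matrix $M(\omega,\xi)$. The finite sums of such points form a convex cone $\mathcal Q$. The first $m$ coordinates of $\Gamma$ sum to a positive-definite form in $\xi$. Setting this sum equal to one gives a compact generating set in a hyperplane that misses the origin. Hence $\mathcal Q$ is closed.

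Extend $x_n$ by zero, and let $\hat x_n$ be its Fourier transform. Then
$$
\frac1{\pi n}\int_0^\pi\mathbb E\,\Gamma(\omega,\hat x_n(\omega))\,d\omega\in\mathcal Q .
$$
By Parseval's identity, this point lists the expected signal energies and information, summed over all $t\ge1$ and divided by $n$. The times $t>n$ contribute $O(1/n)$, because the input has bounded second moments and the impulse responses decay exponentially.

A subsequence therefore converges to a point of $\mathcal Q$ whose first $r$ coordinates are at most one and whose matrix part is $M$. Write it as $\sum_j\Gamma(\omega_j,\xi_j)$. Moving the frequencies slightly and shrinking the $\xi_j$ slightly gives the claim. ∎

*Proof of Theorem 2:* Take the sinusoids of Lemma 2, and apply Lemma 1 to $A_{ij}=|\mathcal K_i(e^{\mathrm i\omega_j})\xi_j|$. No column vanishes, because the inputs are among the constrained signals.

The set $P$ is convex and contains zero. There is thus a Lipschitz path $a:\mathbb R\to P$, zero on $(-\infty,0]$, for which every $\int_0^1a_j(s)^2ds$ is as close to $\tau_r$ as desired. The path rests at each value of the random vector for a time proportional to its probability, and moves between these values along short linear ramps. Define
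$$
u(t)=\sum_ja_j(t/n)\operatorname{Re}(\xi_je^{\mathrm i\omega_jt}).
$$
A stable rational filter $\mathcal L$ has an impulse response $\ell$ with $\sum_ss\|\ell(s)\|<\infty$. The Lipschitz property therefore gives, uniformly in $t$,
$$
(\mathcal Lu)(t)=\sum_ja_j(t/n)\operatorname{Re}\bigl(\mathcal L(e^{\mathrm i\omega_j})\xi_je^{\mathrm i\omega_jt}\bigr)+O(1/n). \tag{4}
$$
Taking $\mathcal L=\mathcal K_i$ shows that $u$ satisfies (1) after multiplication by $1-O(1/n)$.

Now take $\mathcal L=\mathcal F_\mu$. The frequencies are distinct and lie in $(0,\pi)$, so all oscillating terms in the information average to zero. This leaves
$$
\frac{\bar I(u)}n\to\frac12\sum_j\Bigl(\int_0^1a_j(s)^2ds\Bigr)M(\omega_j,\xi_j).
$$
The limit can be made arbitrarily close to $\tau_rM/2$. Letting the approximation errors tend to zero sufficiently slowly with $n$ proves the theorem. ∎

### B. A System Attaining the Bound

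Given frequencies $\omega_j$ and an integer $T$, let $\mathcal B_j$ be the bandpass filter with impulse response $(2/T)\cos(\omega_js)$ for $0\le s<T$. Then
$$
(\mathcal B_ju)(t)=\operatorname{Re}\bigl(b_j(t)e^{\mathrm i\omega_jt}\bigr),\qquad
b_j(t)=\frac2T\sum_{s=t-T+1}^tu(s)e^{-\mathrm i\omega_js}.
$$
For any input with $|u(t)|\le c$,
$$
|b_j(t)|\le2c,\qquad |b_j(t+1)-b_j(t)|\le4c/T. \tag{5}
$$

*Proof of Theorem 1:* Let $x_n$ be optimal for (2). Every sequence of lengths has a subsequence along which $\mathbb E\,\bar I(x_n)/n$ converges. Theorem 2, together with the continuity and homogeneity of $J$, gives $\rho_r\ge\tau_r/2$. By Lemma 1, only the upper bound remains.

Let $p=r-1$. Choose $\omega_1,\dots,\omega_p\in(0,\pi)$ so that they and $\pi$ are linearly independent over $\mathbb Q$. Put $\beta=(2p+2\sqrt p)^{-1/2}$ and $\alpha=\sqrt p\,\beta$, so that
$$
(\alpha+\beta)^2+(p-1)\beta^2=1,\qquad \frac1{4\alpha\beta}=\frac{1+\sqrt p}2. \tag{6}
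$$
Consider the single-input, one-parameter model
$$
y_i=\theta\,\mathcal B_iu+\beta\sum_{j=1}^p\mathcal B_ju+e_i,\qquad i=1,\dots,p,
$$
at $\theta=\alpha$, with $J(\bar I)=\bar I$. The input limit is $c=\sqrt p$, and the output limits are one. The information is $\sum_t\sum_j(\mathcal B_ju)(t)^2$.

For the relaxation, take $x(t)=\sqrt2\sum_j\cos(\omega_jt+\phi_j)$ with independent uniform phases, switched on by a ramp as in (4). As $T\to\infty$, the gain $\mathcal B_j(e^{\mathrm i\omega_l})$ tends to one for $j=l$ and to zero otherwise. By (6), each steady-state output variance tends to one, while the information per sample tends to $p$. Given $\epsilon>0$, a slight rescaling therefore gives
$$
\liminf_n v_R(n)/n\ge p-\epsilon
$$
for all sufficiently large $T$.

For the true problem, Kronecker's theorem supplies an integer $W$, independent of $T$, with the following property. For every $b\in\mathbb C^p$, any $W$ consecutive times include one at which
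$$
\operatorname{Re}(b_je^{\mathrm i\omega_jt})\ge(1-\epsilon)|b_j|\quad\text{for all }j .
$$
Enlarge $W$ so that the mean square of $\operatorname{Re}(b_je^{\mathrm i\omega_jt})$ on any such window is at most $(1+\epsilon)|b_j|^2/2$.

Let $u$ be feasible, and consider a window inside $[1,n]$. Replace each $b_j(t)$ by its value $b_j$ at the start of the window. By (5), the error is at most $4cW/T$. For large $T$, the constraint on the output with the largest $|b_i|$ gives
$$
\alpha\|b\|_\infty+\beta\|b\|_1\le1+O(\epsilon).
$$
Consequently,
$$
\|b\|_2^2\le\|b\|_\infty\|b\|_1\le\frac{(\alpha\|b\|_\infty+\beta\|b\|_1)^2}{4\alpha\beta}\le(1+O(\epsilon))\frac{1+\sqrt p}2 .
$$
Summing over windows gives $\limsup_n v^\star(n)/n\le(1+O(\epsilon))(1+\sqrt p)/4$. Letting $\epsilon\to0$ proves $\rho_r\le(1+\sqrt p)/(4p)$. ∎

## IV. Experiments of Prescribed Length

Theorem 1 fixes the system before the experiment is lengthened. This order of limits is necessary.

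**Theorem 3.** *For every $n\ge2$ there is a single-input single-output FIR model with one parameter, and with input and output limits equal to one, for which*
$$
0<v^\star(n)\le\frac{C}{\ln n}\,v_R(n).
$$

The order is sharp, since [3] gives $v^\star(n)\ge v_R(n)/(2\ln 4n)$ for every such model. The proof needs frequencies that produce large peaks within a short time.

**Lemma 3.** *For every sufficiently large integer $h$, with $k=h^2$, there are an integer $W\le e^{Ch}$ and frequencies $\omega_1,\dots,\omega_k\in(2\pi/W)\mathbb Z$ with the following properties. The $2k$ numbers $\pm\omega_j$ are distinct modulo $2\pi$. If $b\in\mathbb C^k$ satisfies*
$$
\|b\|_\infty\le2,\qquad \max_{t\in\mathbb Z}\Bigl|\operatorname{Re}\sum_jb_je^{\mathrm i\omega_jt}\Bigr|\le2h,
$$
*then $\|b\|_2^2\le Ch$.*

We use two theorems of Talagrand about a vector $\zeta$ of independent uniform signs.

* **Minoration [13].** If $R$ real vectors $z$ have entries bounded in modulus by $B$ and pairwise Euclidean distances at least $s$, then $\mathbb E\max_z\zeta'z\ge\kappa\min\{s\sqrt{\ln R},\,s^2/B\}$.
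* **Concentration [14].** If $f$ is convex and $\sigma$-Lipschitz in the Euclidean norm, then $\Pr(|f(\zeta)-\mathbb Ef(\zeta)|>s\sigma)\le Ce^{-\kappa s^2}$.

*Proof of Lemma 3:* Let $L$ be a large integer constant and put $d=(L+2)h$. Choose $\lambda_1,\dots,\lambda_k$ independently and uniformly from $\{0,\dots,2^d-1\}$. On $\mathbb Z/2^d\mathbb Z$, define
$$
\chi_j(t)=e^{2\pi\mathrm i\lambda_jt/2^d},\qquad S_b(t)=\sum_jb_j\chi_j(t).
$$
Say that $t$ has *level* $\ell$ if its additive order is $2^\ell$. One such element is $t_\ell=2^{d-\ell}$.

Reveal the binary digits of all the $\lambda_j$ in stages, least significant first. If $t$ has level $\ell$, the values $\chi_j(t)$ are determined at stage $\ell$. Conditionally on the earlier stages, they are fixed unimodular numbers multiplied by independent uniform signs.

Fix $b$ with $\|b\|_\infty\le3$ and $\sigma:=\|b\|_2\ge L\sqrt h$. We first prove that
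$$
\Pr\bigl(\|S_b\|_\infty<\kappa_1Lh\bigr)\le2e^{-\kappa_2Lh^2}, \tag{7}
$$
where $\kappa_1,\kappa_2\in(0,1]$ do not depend on $L$.

*The first $2h$ stages.* Call a level $\ell\le2h$ *bad* if some $t$ of that level has $\sum_j|b_j|^2\operatorname{Re}\chi_j(t)>\sigma^2/2$. Since $\sum_j|b_j|^4\le9\sigma^2$, Hoeffding's inequality bounds the conditional probability of this event by $4^he^{-\sigma^2/72}$. For large $L$, the probability of at least $h$ bad levels is at most
$$
4^h\bigl(4^he^{-L^2h/72}\bigr)^h\le e^{-Lh^2}.
$$
Otherwise, take the first $h$ good levels and let $D$ be the set of subset sums of the corresponding $t_\ell$. The difference of two distinct elements of $D$ has a good level. Thus the $2^h$ vectors $(b_j\chi_j(t))_j$, $t\in D$, have pairwise distances at least $\sigma$.

*The remaining $Lh$ stages.* Let $\ell>2h$ and condition on the earlier stages. For $t\in D$ we have
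$$
S_b(t_\ell+t)=\sum_j\zeta_jz_j(t),
$$
where the vectors $z(t)$ are fixed and $\sigma$-separated, and $|z_j(t)|=|b_j|$.

Either their real parts or their imaginary parts contain a $\sigma/4$-separated set of size at least $2^{h/2}$. If not, each family is covered by fewer than $2^{h/2}$ balls of radius $\sigma/4$. Two of the vectors then share both balls and are within $\sigma/\sqrt2$, a contradiction.

Minoration now gives $\mathbb E\max_{t\in D}|S_b(t_\ell+t)|\ge2\kappa_1\sigma\sqrt h$. This maximum is convex and $\sigma$-Lipschitz in $\zeta$. For large $h$, its conditional probability of falling below $\kappa_1\sigma\sqrt h$ is therefore at most $e^{-\kappa_2h}$. Multiplying over the $Lh$ stages proves (7).

*All coefficient vectors.* Let $\mathcal N$ consist of the vectors with entries in $h^{-1/2}(\mathbb Z+\mathrm i\mathbb Z)$ such that $\|b\|_\infty\le3$ and $L\sqrt h\le\|b\|_2\le3L\sqrt h$. A volume estimate in dimension $2h^2$ gives $|\mathcal N|\le(CL^2)^{h^2}$.

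For large $L$, (7) shows that $\|S_b\|_\infty\ge\kappa_1Lh$ throughout $\mathcal N$ with probability tending to one as $h\to\infty$. The $\lambda_j$ are also distinct with probability at least $1-k^22^{-d}$. Fix a choice with both properties.

Suppose that $\|b\|_\infty\le2$, $\|S_b\|_\infty\le3h$ and $\|b\|_2\ge2L\sqrt h$. Scale $b$ down until $\|b\|_2=2L\sqrt h$. Round its real and imaginary parts, independently and without bias, to adjacent grid points. The result $\tilde b$ lies in $\mathcal N$, because each entry moves by at most $\sqrt{2/h}$.

By Hoeffding's inequality, each of the real and imaginary parts of $S_{\tilde b-b}(t)$ exceeds $\sqrt{hd}$ in modulus with probability at most $2e^{-2d}$. There are $2^d$ values of $t$, so some rounding satisfies
$$
\|S_{\tilde b}\|_\infty\le3h+\sqrt{2hd}=\bigl(3+\sqrt{2L+4}\bigr)h<\kappa_1Lh
$$
when $L$ is large. This contradicts the choice of the $\lambda_j$. Hence $\|b\|_\infty\le2$ and $\|S_b\|_\infty\le3h$ imply $\|b\|_2^2\le4L^2h$.

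Finally, take $W=2^{d+2}$ and $\omega_j=2\pi(4\lambda_j+1)/W$. The numbers $\pm\omega_j$ are distinct modulo $2\pi$, and $\sum_jb_je^{\mathrm i\omega_jt}=e^{2\pi\mathrm it/W}S_b(t)$. Shifting $t$ by $2^d$ multiplies this sum by $\mathrm i$. A bound of $2h$ on its real part thus gives $\|S_b\|_\infty\le2\sqrt2\,h<3h$. ∎

*Proof of Theorem 3:* Use the frequencies of Lemma 3, and set
$$
T=k^3W,\qquad t_0=(k-1)T,\qquad t_1=kT,\qquad n=t_0+t_1 .
$$
Take $\mathcal H=1$, nominal parameter $\theta=0$, and
$$
\mathcal C=\sum_{j=1}^kq^{-(k-j)T}\mathcal B_j,\qquad
\mathcal G_\theta=\bigl(h^{-1}+kq^{-t_1}+\theta q^{-t_0}\bigr)\mathcal C .
$$
The filter $\mathcal C$ makes sinusoids that are applied in succession arrive together. With $w=\mathcal Cu$,
$$
(\mathcal Gu)(t)=w(t)/h+k\,w(t-t_1),\qquad \bar I(u)=\sum_{t=1}^{t_1}w(t)^2 .
$$

*The true value.* Let $u$ be feasible. By (5), $|w(t)|\le2k$. For $t\le t_0$, the output constraint at time $t+t_1$ then gives $|w(t)|\le(1+2h)/k\le3/h$. These times contribute at most $9T$ to the information.

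For $t_0<t\le t_1$, the constraint at time $t$ gives $|w(t)|\le h$. Divide this interval into windows of length $W$. All delays in $\mathcal C$ are multiples of $W$. By (5), on each window $w$ is within $4kW/T\le1$ of a sum $\operatorname{Re}\sum_jb_je^{\mathrm i\omega_jt}$ with constant coefficients $|b_j|\le2$.

That sum has period $W$, so Lemma 3 applies. Its mean square is $\|b\|_2^2/2\le Ch$. Altogether,
$$
v^\star(n)\le ChT .
$$

*The relaxed value.* Let $x_j(t)=\cos(\omega_jt)$ for $(j-1)T<t\le jT$, and zero otherwise. Then
$$
(\mathcal B_lx_j)(t)=\frac1T\sum_s\bigl[\cos(\omega_lt+(\omega_j-\omega_l)s)+\cos(\omega_lt-(\omega_j+\omega_l)s)\bigr],
$$
where $s$ runs over $\max\{0,T-|t-jT|\}$ consecutive integers. Every sum with a nonzero frequency in $s$ has modulus at most $W$, since full periods cancel. It follows that
$$
\bigl|(\mathcal Cx_j)(t)-\Delta(t)\cos(\omega_jt)\bigr|\le\frac2{k^2},\qquad
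\Delta(t)=\max\Bigl\{0,\ 1-\frac{|t-t_1|}T\Bigr\}. \tag{8}
$$
Since $\Delta(t)=0$ for $t\le t_0$, for every $t\le n$ we have
$$
|(\mathcal Gx_j)(t)|\le\frac{1+2/k^2}h+\frac2k\le\frac2h .
$$
The random input $x=\frac12\sum_j\zeta_jx_j$ is therefore feasible for (2). By (8), $\bar I(x_j)\ge(1/6-o(1))T$ as $h\to\infty$, uniformly in $j$. Thus $v_R(n)\ge h^2T/25$ for large $h$.

The ratio is at most $C/h$, and the length used is at most $e^{C_0h}$ for an absolute constant $C_0$. For an arbitrary large $n$, take $h=\lfloor(\ln n)/C_0\rfloor$ and make up the length by adding a pure delay to the model. This changes neither optimum. Small $n$ are covered by increasing $C$. ∎

## V. An Illustrative Example

A single output limit already produces the square-root loss. Let $m$ actuators each drive one of the filters of Section III-B, with rationally independent frequencies. Let one sensor of unknown gain measure their sum:
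$$
y=\frac\theta{\sqrt m}\sum_{j=1}^m\mathcal B_ju_j+e .
$$
Take $\theta=1$, with all limits equal to one. Without the output limit, the ratio $v^\star/v_R$ is at least $2/\pi$ by [2].

With the output limit, let $n\to\infty$ and then $T\to\infty$. The relaxed inputs $\sqrt2\cos(\omega_jt+\phi_j)$ give one unit of information per sample. For a feasible input, the phase alignment in the proof of Theorem 1 gives $\|b\|_1\le\sqrt m+o(1)$ on every window. Also $\|b\|_\infty\le4/\pi+o(1)$, because the mean of $|\cos|$ is $2/\pi$.

The information per sample on such a window is $\|b\|_2^2/(2m)+o(1)$. The limiting ratio is therefore at most
$$
\frac2{\pi\sqrt m}.
$$

## VI. Conclusions

For a fixed stable system with constant symmetric limits, the relaxation has an asymptotic guarantee that depends only on the number of constrained signals. The best such guarantee is asymptotic to $1/(4\sqrt r)$. The logarithmic loss anticipated in [1] also occurs, even with one input and one output, when the system is allowed to depend on the experiment length.

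These are worst-case statements. By [3], the one-parameter examples of Sections III-B and V need experiments of length exponential in $\sqrt r$ to show their full gap. We have not determined $\rho_r$ exactly for small $r$. For one input and one output, Theorem 1 places it between $1/4$ and $1/2$.
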